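# Complete causal discovery in multiple models from different experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments on one causal system can show different dependencies, because the hidden influences from outside differ. Claassen and Heskes gave three inference rules that hold in every such context, and used them in the sound MCI-algorithm. They left completeness for multiple models open. We settle this problem in their setting. First we replace the three necessary rules by four rules that are necessary *and sufficient*. From these we derive an algorithm that finds exactly the causal and non-causal relations entailed by any number of models, with any overlap between their variables. It takes time $16^m$ times a polynomial, where $m$ counts only pairs of variables close to a disagreement between the models. Finally we show that the problem is coNP-complete, already for two models of bounded degree over the same variables. Under the exponential time hypothesis, $16^m$ cannot be replaced by $2^{o(m)}$.

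## 1 Introduction

Two studies of the same system may disagree about a dependence without either being wrong: an unmeasured factor may have acted in only one of them. Claassen and Heskes [1] modeled this by placing one fixed causal system in a different unknown context in each experiment. Their main theorem turns (in)dependencies into statements about causal relations that hold whatever the context, and their MCI-algorithm combines such statements across experiments. They proved that it is sound, and named completeness in the multiple model case as a goal.

For a single model, all invariant edge marks are found by Zhang's orientation rules [2], and also by the logical rules of LoCI [3]. ACI [4] combines statements of the same type with a logic solver. Methods such as ION [5], COmbINE [6] and the SAT-based procedure of [7] integrate several data sets by a global search, but assume one confounding structure, changed at most by known interventions. Joint causal inference [8] works with pooled data and observed context variables. Wang and Zhou [9] recently proved that completing the marks of a single model is NP-hard when an arrowhead is supplied as background knowledge. They also gave an exact algorithm that branches only at the nodes involved in that knowledge. None of these results determines what follows from models whose confounders differ in unknown ways.

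In this article we show that a disagreement between two models is itself informative. A dependence that is absent in one experiment must be produced by a confounder in the other, and that confounder has to fit somewhere. This yields causal relations that MCI cannot find. We give exact rules for when the confounders fit (Theorem 1). Completeness could then be had by exhaustive search, but we show that only the neighbourhood of the disagreements has to be searched (Theorem 2). The exponential cost of that search is unavoidable under a standard assumption (Theorem 3).

Sections 2 and 3 fix the terminology and the problem. Section 4 states the rules, and section 5 applies them to several models at once. The algorithm is in section 6 and the lower bound in section 7. All proofs are in the appendix.

## 2 Graphical preliminaries

A *mixed graph* consists of a directed acyclic graph (DAG), called its *directed part*, and a set of bidirected edges. A pair of nodes may carry both kinds of edge. The arrows of a DAG are called *links*. We write $X\Rightarrow Y$, and call $X$ a *cause* of $Y$, if $X\ne Y$ and there is a directed path from $X$ to $Y$. An *ancestor* of $Y$ is $Y$ itself or a cause of $Y$.

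An interior node of a path is a *collider* if both of its edges on the path have an arrowhead at it. A *collider path* has only colliders as interior nodes. It is *inducing* if each of them is an ancestor of an end of the path. Single edges count as inducing paths. A path $\langle X,Z,Y\rangle$ is *unshielded* if $X$ and $Y$ are not adjacent. A path $\langle X,Q_1,\dots,Q_t,Z,Y\rangle$ with $t\ge1$ is *discriminating* for $Z$ if $X$ and $Y$ are not adjacent and each $Q_j$ is both a collider on the path and a parent of $Y$.

A mixed graph is *ancestral* if no bidirected edge joins a node to one of its causes. It is a *maximal ancestral graph* (MAG) if, in addition, no inducing path joins nonadjacent nodes. Graphs with the same $m$-separations [10] are *equivalent*. The *complete partial ancestral graph* (CPAG) $\mathcal P$ of an equivalence class of MAGs has the adjacencies of the members of the class. It shows the tails and arrowheads common to all members, and circles elsewhere. A *realization* of $\mathcal P$ is any mixed graph equivalent to the members. A path in $\mathcal P$ is *possibly directed* (p.d.) if none of its edges has an arrowhead at the end nearer to the start.

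We use the following known facts.

- **(F1)** Two nodes of a mixed graph $\mathcal G$ can be separated iff no inducing path joins them. Join each inseparable pair by $X\to Y$ if $X\Rightarrow Y$, and by $X\leftrightarrow Y$ if neither causes the other. The result is a MAG, *the MAG of* $\mathcal G$, with the same separations and the same relation $\Rightarrow$ as $\mathcal G$ [10].
- **(F2)** Two MAGs are equivalent iff they have the same adjacencies and unshielded colliders, and agree on whether $Z$ is a collider on each path that is discriminating for $Z$ in both [11, 2].
- **(F3)** If $\mathcal P$ has a p.d. path from $X$ to $Y$, then $X\Rightarrow Y$ in some member ([12]; [1, Theorem 2]). In particular, an edge between them in $\mathcal P$ has no arrowhead at $X$.
- **(F4)** A set that separates $X$ and $Y$ still does so after adding a third node that is a cause of $X$ or $Y$ [1, Theorem 1(2)].
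- **(F5)** The *projection* of a DAG on a set $\mathbf W$ has a link $X\to Y$ if the DAG has a directed path from $X$ to $Y$ with no interior node in $\mathbf W$. It has $X\leftrightarrow Y$ if the DAG has a path $X\leftarrow\cdots\leftarrow U\to\cdots\to Y$ with no interior node in $\mathbf W$. Projection preserves separations and $\Rightarrow$ on $\mathbf W$ [13].

## 3 Modeling the experiments

We adopt the setting of [1]. The system is a causal DAG $\mathcal G_C$, which may contain hidden nodes. A *context* adds hidden nodes that have no parents and have links into $\mathcal G_C$. Experiment $i\in\{1,\dots,k\}$ has its own context and observes a set $\mathbf V_i$ of system nodes. Its independencies are known, are faithful to the total graph, and are given as a CPAG $\mathcal P_i$. There is no selection bias and no blocking intervention. Put $\mathbf V=\bigcup_i\mathbf V_i$ and $n=|\mathbf V|$.

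**Definition 1.** A relation $X\Rightarrow Y$ or $X\not\Rightarrow Y$ between distinct nodes of $\mathbf V$ is *entailed* if it holds in every system that produces $\mathcal P_1,\dots,\mathcal P_k$ in suitable contexts.

An algorithm is sound and complete if it returns exactly the entailed relations.

The hidden nodes can be removed from this definition. For a DAG $\mathcal D$ on $\mathbf V$, let $\mathcal D_i$ and $\mathbf B_i(\mathcal D)$ be the directed part and the bidirected edges of its projection on $\mathbf V_i$. Call $\mathcal D$ an *explanation* if each $\mathcal P_i$ has a realization with directed part $\mathcal D_i$ whose bidirected edges include $\mathbf B_i(\mathcal D)$.

**Lemma 1.** The relations $\Rightarrow$ on $\mathbf V$ of the systems that can produce $\mathcal P_1,\dots,\mathcal P_k$ are exactly those of the explanations.

## 4 Exact rules for arbitrary context

The first rule of [1] says that a node in a minimal separating set of $X$ and $Y$ is a cause of $X$ or of $Y$. We need a version in which the two alternatives may concern different nodes.

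**Definition 2.** Let $X$ and $Y$ be nonadjacent in $\mathcal P$. A *bridge* is a path $\langle X,Z,\dots,Z',Y\rangle$ in $\mathcal P$, where $Z=Z'$ is allowed, such that

- each interior node $Q$ is adjacent to both $X$ and $Y$, and is not a collider on $\langle X,Q,Y\rangle$ in $\mathcal P$;
- each node strictly between $Z$ and $Z'$ is a collider on the path in $\mathcal P$.

Bridges with $Z=Z'$ are just the unshielded noncolliders. In the following theorem, $\mathbf F$ can be read as a set of pairs that receive a confounder.

**Theorem 1.** Let $\mathcal P$ be a CPAG, $\mathcal D$ a DAG on the same nodes with causal relation $\Rightarrow$, and $\mathbf B$ a set of pairs. Then $\mathcal P$ has a realization with directed part $\mathcal D$ whose bidirected edges include $\mathbf B$, if and only if the following rules hold for some set $\mathbf F\supseteq\mathbf B$ of pairs adjacent in $\mathcal P$.

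1. Every link $Z\to W$ of $\mathcal D$ is an edge of $\mathcal P$ with no arrowhead at $Z$.
2. For every edge $Z\to W$ of $\mathcal P$ we have $Z\Rightarrow W$. For every bridge $\langle X,Z,\dots,Z',Y\rangle$ we have $Z\Rightarrow X$ or $Z'\Rightarrow Y$.
3. If $X\Rightarrow Y$, the two are adjacent in $\mathcal P$, and $X\to Y$ is not a link of $\mathcal D$, then $\{T,Y\}\in\mathbf F$ for some cause $T$ of $Y$ that is $X$ or a child of $X$ in $\mathcal D$.
4. $\mathcal P$ contains no *leak*. A leak is a path $\langle W,Q_1,\dots,Q_t,Y\rangle$ with nonadjacent ends such that each $Q_j$ is adjacent to $Y$ and a cause of $Y$, and whenever a $Q_j$ is a cause of a node next to it on the path, that pair is in $\mathbf F$.

Since the rules are sufficient, every valid rule that connects a model to the links and causal relations among its variables follows from them. This includes the three rules of [1].

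For given $\mathcal D$ and $\mathbf F$ the rules can be checked in polynomial time. Once $X,Z,Z',Y$ (for a bridge) or $W,Y$ (for a leak) are fixed, the remaining conditions concern single nodes and single edges, so a reachability test suffices.

Rule (4) extends Zhang's criterion for visible edges [14] from one confounder to any set of confounders. Our treatment of rule (2) builds on the minimal collider paths of Zhao et al. [15] and on their connection with discriminating paths [16, 17].

## 5 Multiple models

Each experiment has its own context, so the rules can be applied to each model separately.

**Corollary 1.** A DAG $\mathcal D$ on $\mathbf V$ is an explanation iff, for every $i$, rules (1)–(4) hold for $\mathcal P_i$, $\mathcal D_i$ and some set $\mathbf F_i\supseteq\mathbf B_i(\mathcal D)$ of pairs adjacent in $\mathcal P_i$.

As an example, take the system
$$R\to X\leftarrow R',\qquad X\to A\to Y,\qquad X\to B,\qquad A\to B,$$
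with all six nodes observed. The first experiment has an empty context. In the second, a hidden node affects $A$ and $Y$. Then $\mathcal P_2$ is the CPAG of the same DAG with $X\to Y$ added.

In every explanation $X\not\Rightarrow R$, so the bridge $\langle R,X,Y\rangle$ of $\mathcal P_2$ gives $X\Rightarrow Y$. By rule (1) for $\mathcal P_1$ this is not a link. Rule (3) therefore puts $\{X,Y\}$ or $\{A,Y\}$ in $\mathbf F_2$. The first choice makes $\langle R,X,Y\rangle$ a leak. The second makes $\langle B,A,Y\rangle$ a leak unless $A\Rightarrow B$. Hence $A\Rightarrow B$ is entailed.

MCI does not find this. Reversing $A\to B$ in the DAGs with and without $X\to Y$ gives two DAGs that produce $\mathcal P_1$ and $\mathcal P_2$ and have the same relation $\Rightarrow$, in which $B\Rightarrow A$. So *no* method can derive $A\Rightarrow B$ by extracting valid statements about $\Rightarrow$ from each model and then combining them, however many rules it uses.

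The argument looked only at nodes near the edge on which the two models differ. We now define that region in general. Let $\mathbf K=\bigcap_i\mathbf V_i$ and $\mathbf H=\mathbf V\setminus\mathbf K$.

**Definition 3.** Two nodes are *neighbours* if they are adjacent in at least one model. Such a pair is *stable* if it is adjacent in every model, and *disputed* otherwise. The *core* $\mathbf C$ consists of $\mathbf H$ and the nodes of all disputed pairs. An ordered pair $(Z,W)$ of distinct nodes is *local* if

- $Z$ and $W$ are neighbours, and $Z$ is in $\mathbf C$ or has a neighbour in $\mathbf C$; or
- $\mathbf H\neq\emptyset$ and both nodes are in $\mathbf C$.

We write $m$ for the number of local ordered pairs. An unordered pair is local if one of its orderings is.

If no node has more than $\Delta$ neighbours, then $m\le|\mathbf C|\Delta(\Delta+1)+|\mathbf C|^2$. The last term can be dropped when all experiments observe the same variables.

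## 6 The CMCI-algorithm

The *Complete* MCI-algorithm guesses what happens at the local pairs. It then orders the variables and inserts all links that the order and the models permit.

An *arc* is a stable pair $(Z,W)$ on which no model has an arrowhead at $Z$. Arcs lie inside $\mathbf K$. Given a linear order $\sigma$ of $\mathbf V$, we say that $Z$ *leads to* $W$ if there is a directed path of arcs from $Z$ to $W$ on which all other nodes come after $Z$. The arcs on this path need not all point forward in $\sigma$.

The *clauses* of a model are the sets $\{(Z,W)\}$ for its edges $Z\to W$, and $\{(Z,X),(Z',Y)\}$ for its bridges. Rule (2) says that each clause contains a causal relation.

A *case* is a triple $(\Gamma,\mathbf L,\Pi)$ of sets of local ordered pairs. In *the case of* an explanation $\mathcal D$,

- $\Gamma$ is the set of local pairs $(Z,W)$ with $Z\Rightarrow W$;
- $\mathbf L$ is the set of links with an end in $\mathbf H$ (these are local, as shown in the appendix);
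- $\Pi$ is the set of local pairs $(Z,W)$ with a directed path from $Z$ to $W$ inside $\mathbf K$.

A case makes the following demands on $\sigma$.

- **(D1)** For $(Z,W)\in\Gamma\cup\mathbf L$, $Z$ precedes $W$.
- **(D2)** For $(Z,W)\in\Pi$, $Z$ leads to $W$.
- **(D3)** From each clause disjoint from $\Gamma$, delete the pairs that are not arcs. If two pairs with different first nodes remain, nothing is demanded. Otherwise at least one remaining pair must point forward in $\sigma$. (If none remains, the demand cannot be met.)

Let $\mathcal D^\sigma$ consist of $\mathbf L$ and all arcs that point forward in $\sigma$. By (D1) it is a DAG. The key fact is that after a correct guess, *every* order that meets the demands will do.

**Lemma 2.** Let $\mathcal D$ be an explanation, and consider the demands of its case.

- (a) Every topological order of $\mathcal D$ meets them.
- (b) If $\sigma$ meets them and $Z$ leads to $W$, then $Z\Rightarrow W$ in $\mathcal D^\sigma$.
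- (c) If $\sigma$ meets them, then $\mathcal D^\sigma$ is an explanation, and the sets $\mathbf F_i$ in Corollary 1 can be chosen to consist of local pairs.

Such an order is easy to find. Each demand concerns one node $Z$, depends only on the set of nodes after $Z$, and remains met if that set grows. So we fill the order from the back, each time placing any node whose demands are met by the nodes already placed. If a suitable order $\sigma^*$ exists, this never gets stuck, because the unplaced node that comes last in $\sigma^*$ can be placed. This is the usual greedy method for AND/OR precedence constraints [18].

```
Input : CPAGs P_1, ..., P_k
Output: all entailed causal and non-causal relations
1: E ← empty list
2: for all cases (Γ, L, Π) do
3:    for all sets of at most two extra demands
              'Z precedes W' or 'Z leads to W' do
4:       fill an order σ from the back; if this fails, skip line 5
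5:       add D^σ to E if, for each i, some set F_i of local pairs
              satisfies the condition of Corollary 1
6:    end for
7: end for
8: if E is empty, return 'inconsistent'
9: return the relations ⇒ and ⇏ that hold in all graphs in E
```

**Algorithm 1:** The CMCI-algorithm

**Theorem 2.** For any $k$ models over arbitrarily overlapping sets of variables, Algorithm 1 decides whether some system can produce them all. If so, it returns exactly the entailed relations, and its list contains an explanation refuting each relation that is not entailed. It runs in time $16^m\cdot\mathrm{poly}(n,k)$.

For instance, complete inference takes polynomial time when the experiments observe the same variables, $\Delta$ is bounded, and $O(\log n)$ adjacencies are disputed.

The exact algorithm of [9] also confines its branching to a few nodes. There the constraints are given marks in one MAG. Here they have to be derived, and they concern a DAG that must underlie several different MAGs.

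## 7 Complexity results

The exponential time hypothesis (ETH) implies that 3-SAT with $q$ clauses cannot be solved in time $2^{o(q)}$ [19].

**Theorem 3.** Deciding whether an explanation exists is NP-complete. Deciding whether $X\Rightarrow Y$ is entailed is coNP-complete, even if one explanation is supplied, and so is deciding whether $X\not\Rightarrow Y$ is entailed. Under ETH none of these problems can be solved in time $2^{o(m)}\cdot\mathrm{poly}(n)$. All of this holds for two models of bounded degree over the same variables.

The proof repeats the example of section 5 once for each clause of a formula. The choice of a place for the confounder becomes the choice of a true literal. It follows that no polynomial-time extension of MCI is complete unless P = NP. Unlike the hardness result of [9], this one uses no background knowledge. It needs no missing variables either: the change of context alone causes the difficulty.

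## 8 Conclusion

Four rules describe exactly which causal structures can produce a given model in some context. They lead to a sound and complete algorithm for the multiple model problem of [1]. Under ETH its exponent is optimal in $m$ up to a constant factor.

Like the soundness of MCI, these results assume correct input models, and we report no empirical tests. When the models share few variables, $m$ can be of order $n^2$, and the bound then gives no gain over exhaustive search. We do not know whether the exponential factor can be made to depend on $|\mathbf C|$ alone.

## Appendix - proofs

### Lemma 1

Suppose $\mathcal G_C$ produces the models. Let $\mathcal D$ be the directed part of its projection on $\mathbf V$, which has the same relation $\Rightarrow$. By (F5), the projection of the total graph of experiment $i$ on $\mathbf V_i$ realizes $\mathcal P_i$. Its directed part is $\mathcal D_i$, because context nodes have no parents. If $\{X,Y\}\in\mathbf B_i(\mathcal D)$, some node has directed paths in $\mathcal G_C$ to $X$ and to $Y$ that meet $\mathbf V_i$ only in $X$ and $Y$. From their last common node onward, they give $X\leftrightarrow Y$ in this projection. So $\mathcal D$ is an explanation.

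Conversely, given an explanation, take $\mathcal G_C=\mathcal D$. In experiment $i$, add one context node for each bidirected edge of the realization, with the two ends as its children. The projection on $\mathbf V_i$ is that realization. $\square$

### Two auxiliary lemmas

**Lemma 3.** Let $X$ and $Y$ be nonadjacent in $\mathcal P$. No realization has a collider path between them on which every interior node has a p.d. path in $\mathcal P$ to $X$ or $Y$.

*Proof.* Start with a separating set and add the interior nodes one at a time. By (F3), each is a cause of $X$ or $Y$ in some member. By (F4) in that member, the set remains separating. The final set contains all interior nodes, so it does not block the path, a contradiction. $\square$

Call a pair *confounded* in a mixed graph if it is joined by an inducing path consisting of bidirected edges. We write $\mathcal M+\mathbf F$ for $\mathcal M$ with bidirected edges added on the pairs in $\mathbf F$.

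**Lemma 4.** Let $\mathcal G$ realize $\mathcal P$, with directed part $\mathcal D$, MAG $\mathcal M$, and set of confounded pairs $\mathbf F^*$.

- (i) The pairs in $\mathbf F^*$ are adjacent in $\mathcal P$, and include the bidirected edges of $\mathcal G$ and of $\mathcal M$.
- (ii) Rule (3) holds for $\mathbf F^*$.
- (iii) $\mathcal M+\mathbf F^*$ realizes $\mathcal P$.

*Proof.* If an inducing path between $X$ and $Y$ starts with a link out of $X$, then $X\Rightarrow Y$, since the second node cannot be an ancestor of $X$. Hence, if neither end causes the other, all edges of the path are bidirected. Together with (F1) this gives (i).

If $X\Rightarrow Y$, the same observation shows that an inducing path from $X$ to $Y$ has an arrowhead at $Y$. So either all its edges are bidirected, or it starts with a link $X\to T$ and continues with bidirected edges. In the first case take $T=X$. In the second, $T\ne Y$ under the premise of rule (3). All nodes of the path are ancestors of $Y$, so $\{T,Y\}$ is confounded. This proves (ii).

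For (iii), take an inducing path of $\mathcal M+\mathbf F^*$. Replace each bidirected edge by a bidirected inducing path of $\mathcal G$. Replace each edge $W\to Q$ by any inducing path of $\mathcal G$, which has an arrowhead at $Q$. On the resulting walk, every interior occurrence of a node is a collider and an ancestor of an end. Cutting out the parts between repeated nodes preserves this and leaves an inducing path of $\mathcal G$. So the ends are adjacent in $\mathcal M$, and the MAG of $\mathcal M+\mathbf F^*$ is $\mathcal M$. $\square$

### Theorem 1, necessity

Take a realization as in the theorem, and let $\mathbf F=\mathbf F^*$. Its MAG $\mathcal M$ is a member of the class of $\mathcal P$. This gives rule (1) and the first part of rule (2). Rule (3) is Lemma 4(ii). A leak would be an inducing path of $\mathcal M+\mathbf F^*$ between nonadjacent nodes, contrary to Lemma 4(iii).

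Now let $\langle X,Q_1,\dots,Q_t,Y\rangle$ be a bridge. By (F2), each $Q_j$ is a noncollider on $\langle X,Q_j,Y\rangle$ in $\mathcal M$, so it causes $X$ or $Y$. Suppose $Q_1\not\Rightarrow X$ and $Q_t\not\Rightarrow Y$. Choose $a\le b$ with $Q_a\not\Rightarrow X$, $Q_b\not\Rightarrow Y$ and $b-a$ minimal. Then $a<b$. By minimality $Q_{a+1}\Rightarrow X$, so $Q_a\not\Rightarrow Q_{a+1}$. Likewise $Q_b\not\Rightarrow Q_{b-1}$. Thus $\langle X,Q_a,\dots,Q_b,Y\rangle$ is an inducing path in $\mathcal M$, a contradiction.

### Theorem 1, sufficiency

Orient each edge of $\mathcal P$ as $Z\to W$ if $Z\Rightarrow W$ in $\mathcal D$, and as bidirected if neither end causes the other. Call the result $\mathcal M$. By rule (1) it contains $\mathcal D$. So it has the same relation $\Rightarrow$ and is ancestral.

By rule (1), $Z\Rightarrow W$ implies a p.d. path from $Z$ to $W$. So $\mathcal M$ has all arrowheads of $\mathcal P$, by (F3). By rule (2) it has all tails of $\mathcal P$ and no additional unshielded colliders.

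Call a collider path with nonadjacent ends *minimal* if no proper subsequence with the same ends is a collider path.

**Step 1. Every minimal collider path $\langle Q_0,\dots,Q_{t+1}\rangle$ of $\mathcal M$ is a collider path in $\mathcal P$.**

Call an index $j\in\{1,\dots,t\}$ *bad* if $Q_j$ is not a collider on this path in $\mathcal P$. If $j$ is bad, then $Q_{j-1}$ and $Q_{j+1}$ are adjacent, and by minimality their edge in $\mathcal M$ is directed. Call $j$ *left* if it is $Q_{j-1}\to Q_{j+1}$, and *right* otherwise.

Let $j$ be left, and put $Y=Q_{j+1}$. By minimality $Q_0$ is not a parent of $Y$ in $\mathcal M$. Let $h<j$ be the largest index such that $Q_h$ is not a parent of $Y$, so $h\le j-2$. An edge $Q_h\leftrightarrow Y$ would contradict minimality. An edge $Y\to Q_h$ would give $Q_{h+1}\Rightarrow Q_h$, although $Q_{h+1}$ is a collider. So $Q_h$ and $Y$ are nonadjacent.

We claim that some index strictly between $h$ and $j$ is bad. Suppose not. We show by induction on $l=h+1,\dots,j-1$ that $Q_l\to Y$ in all members. The path $\langle Q_h,\dots,Q_l,Y\rangle$ is an unshielded triple, or is discriminating for $Q_l$ in all members. By (F2) the members agree on the status of $Q_l$. It is not a collider, since $\mathcal M$ has $Q_l\to Y$ and all arrowheads of $\mathcal P$. As $l$ is not bad, $Q_l\to Y$ follows.

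Consequently $\langle Q_h,\dots,Q_j,Y\rangle$ is discriminating for $Q_j$ in all members. As $j$ is bad, $Q_j$ is a noncollider in all of them. Each member then has $Q_j\to Y$ or $Q_j\to Q_{j-1}\to Y$, and so has $Q_j\to Y$ in either case. This tail of $\mathcal P$ is missing from $\mathcal M$, a contradiction. The claim follows, and its mirror image holds for right indices.

Suppose bad indices exist. By the claim, the first is right and the last is left. So there are bad indices $i<j$, with none between them, such that $i$ is right and $j$ is left. Put $X=Q_{i-1}$ and $Y=Q_{j+1}$. The claim and its mirror image give the following in $\mathcal M$:

- $Q_i,\dots,Q_{j-1}$ are parents of $Y$, and $X$ is a parent of $Y$ or nonadjacent to it;
- $Q_{i+1},\dots,Q_j$ are parents of $X$, and $Y$ is a parent of $X$ or nonadjacent to it.

So $X$ and $Y$ are nonadjacent, and $\langle X,Q_i,\dots,Q_j,Y\rangle$ is a bridge. Rule (2) gives $Q_i\Rightarrow X$ or $Q_j\Rightarrow Y$. This is impossible, since both nodes are colliders in $\mathcal M$.

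**Step 2. $\mathcal M$ is a member of the class of $\mathcal P$.**

Every collider path of $\mathcal M$ with nonadjacent ends has a minimal subsequence, which by Step 1 is a collider path in every member. So the conclusion of Lemma 3 also holds for $\mathcal M$. In particular, no inducing path of $\mathcal M$ has nonadjacent ends, and $\mathcal M$ is a MAG.

Let $\langle X,\dots,Z,Y\rangle$ be discriminating for $Z$ both in $\mathcal M$ and in a member. If $Z$ is a noncollider in one of the two graphs, then $Z\to Y$ there, so all interior nodes have p.d. paths to $Y$. By Lemma 3 and its version for $\mathcal M$, the path is then not a collider path in the other graph. So the graphs agree on $Z$, and (F2) applies.

**Step 3. No inducing path of $\mathcal M+\mathbf F$ has nonadjacent ends.**

Otherwise let $\pi$ be a shortest such path. It is not a collider path in $\mathcal M$, so some interior node $Q$ is a cause of a node $Y$ next to it on $\pi$. Among all such pairs, choose one with $Y$ as late as possible in a fixed topological order of $\mathcal D$. Follow $\pi$ from $Q$ away from $Y$, up to the first node $W$ that is an end of $\pi$ or is not a parent of $Y$ in $\mathcal M$.

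If $W$ and $Y$ were nonadjacent, the section between them would be a leak. So they are adjacent. If $Y\to W$ in $\mathcal M$, then the node $Q'$ next to $W$ on the section satisfies $Q'\Rightarrow Y\Rightarrow W$, contrary to the choice of $Y$. So the edge has an arrowhead at $Y$, and it is bidirected if $W$ is interior to $\pi$. Replacing the section by this edge gives a shorter inducing path with the same ends, a contradiction.

**Step 4. The realization.**

Let $\mathcal G$ consist of $\mathcal D$, the bidirected edges of $\mathcal M$, and bidirected edges on $\mathbf F$. It is a subgraph of $\mathcal M+\mathbf F$, so by Step 3 its inducing paths join only nodes adjacent in $\mathcal M$. Conversely, each edge of $\mathcal M$ either belongs to $\mathcal G$ or falls under rule (3). In the latter case $\mathcal G$ has the inducing path $X\leftrightarrow Y$ or $X\to T\leftrightarrow Y$. So the MAG of $\mathcal G$ is $\mathcal M$, and $\mathcal G$ is the required realization. $\square$

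### Lemma 2

We start with three observations about the explanation $\mathcal D$.

- A stable pair $(Z,W)$ with $Z\Rightarrow W$ is an arc, by rule (1) and (F3).
- A link inside $\mathbf K$ belongs to every $\mathcal D_i$, so it is an arc by rule (1).
- A link between $U\in\mathbf H$ and $W\in\mathbf K$ is an edge in each model that observes $U$, so the pair is disputed. Hence all links in $\mathbf L$ have both ends in $\mathbf C$, and are local.

**(a)** Demands (D1) and (D2) are now immediate. By rule (2), each clause contains a pair of neighbours $(Z,W)$ with $Z\Rightarrow W$. If the clause is disjoint from $\Gamma$, this pair is not local, so it is stable. It is therefore a forward arc, and (D3) holds.

**(b)** By (D1) and (D3):

$(*)$ if $\langle X,Z,Y\rangle$ is an unshielded noncollider in some model, then $Z$ precedes $X$ or $Y$.

Take a shortest path of arcs $Z=U_0,\dots,U_t=W$ among those whose other nodes come after $Z$. Its first arc points forward. Suppose $U_{j-1}$ precedes $U_j$, with $j<t$. The pair $(U_{j-1},U_{j+1})$ is not an arc, since the path is shortest. By (F3), no model has an arrowhead at $U_{j-1}$ on this pair. So the two nodes are nonadjacent in some model, where $U_j$ is an unshielded noncollider between them. By $(*)$, $U_j$ precedes $U_{j+1}$. By induction the whole path lies in $\mathcal D^\sigma$.

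**(c)** Write $\mathcal D'=\mathcal D^\sigma$, and $\Rightarrow'$ for its causal relation.

*Every $(Z,W)\in\Gamma$ satisfies $Z\Rightarrow'W$.* If the pair is stable, it is an arc, and it points forward by (D1). Otherwise $Z,W\in\mathbf C$. Split a directed path from $Z$ to $W$ in $\mathcal D$ into links of $\mathbf L$ and maximal sections inside $\mathbf K$. If $\mathbf H=\emptyset$, the only section runs from $Z$ to $W$. If $\mathbf H\neq\emptyset$, each section has both ends in $\mathbf C$. Either way the ends of each nontrivial section form a pair in $\Pi$, and (D2) and (b) apply.

*Rule (1).* The graphs $\mathcal D$ and $\mathcal D'$ have the same links at $\mathbf H$. Every edge of a projection is either a link inside $\mathbf K$ or comes from a path that uses only links in $\mathbf L$. Hence $\mathbf B_i(\mathcal D')=\mathbf B_i(\mathcal D)$, and $\mathcal D_i'$ and $\mathcal D_i$ differ only in arcs. So rule (1) holds for every $\mathcal D'_i$.

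*Rule (2).* A clause holds in $\mathcal D'$ if it meets $\Gamma$ or gives a demand in (D3). Any other clause consists of two arcs $(Z,X)$ and $(Z',Y)$ from a bridge. By $(*)$, each of $Z$ and $Z'$ precedes $X$ or $Y$. So the last of the four nodes is $X$ or $Y$, and one of the two arcs points forward.

*The set $\mathbf F_i$.* Fix a realization of $\mathcal P_i$ that shows $\mathcal D$ to be an explanation, with $\mathcal M$ and $\mathbf F^*$ as in Lemma 4. Let $\mathbf F_i$ consist of the pairs $\{T,Y\}\in\mathbf F^*$ such that $Y\in\mathbf C$, and either $T\in\mathbf C$ or $T\Rightarrow Y$. These pairs are local and include $\mathbf B_i(\mathcal D')$. Moreover:

$(**)$ if $\{T,Y\}\in\mathbf F_i$ and $T\Rightarrow'Y$, then $Y\in\mathbf C$.

Indeed, otherwise $T\in\mathbf C$ and $Y\Rightarrow T$. Then $(Y,T)\in\Gamma$, so $Y\Rightarrow'T$, which gives a cycle.

*Rule (3).* Let $X\Rightarrow'Y$, with the two adjacent in $\mathcal P_i$ but not linked in $\mathcal D_i'$. If the pair were stable, rule (1) and (F3) would make it a forward arc, and so a link. Hence it is disputed, $X,Y\in\mathbf C$, and it is not a link of $\mathcal D_i$ either. Also $Y\not\Rightarrow X$, since otherwise $(Y,X)\in\Gamma$.

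If $X\not\Rightarrow Y$, then $\{X,Y\}\in\mathbf F_i$ by Lemma 4(i), and we take $T=X$. If $X\Rightarrow Y$, take $T$ from Lemma 4(ii). Then $\{T,Y\}\in\mathbf F_i$ and $(T,Y)\in\Gamma$, so $T\Rightarrow'Y$. If $T\neq X$, the link $X\to T$ of $\mathcal D_i$ is also in $\mathcal D'_i$. This is clear if it is not an arc, and if it is an arc it points forward because $(X,T)\in\Gamma$.

*Rule (4).* Suppose $\langle W,Q_1,\dots,Q_t,Y\rangle$ is a leak for $\mathcal D'_i$ and $\mathbf F_i$. Its last edge is in $\mathbf F_i$, so $Y\in\mathbf C$ by $(**)$. Thus every $Q_j$ has a neighbour in $\mathbf C$. If $Q_j\Rightarrow U$ for a node $U$ next to it on the path, then $(Q_j,U)\in\Gamma$, so $Q_j\Rightarrow'U$, and so $\{Q_j,U\}\in\mathbf F_i\subseteq\mathbf F^*$. The path is therefore a collider path in the realization $\mathcal M+\mathbf F^*$. But each $Q_j\Rightarrow'Y$, so by rule (1) each $Q_j$ has a p.d. path to $Y$. This contradicts Lemma 3. $\square$

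### Theorem 2

By Corollary 1, every listed graph is an explanation. By Lemma 2, the list is nonempty if an explanation exists. In view of Lemma 1, it remains to show that a relation that holds in some explanation $\mathcal D$ also holds in some listed graph. We use the case of $\mathcal D$.

Suppose $X\not\Rightarrow Y$ in $\mathcal D$. Some topological order of $\mathcal D$ puts $Y$ before $X$. So line 4 succeeds with the extra demand that $Y$ precedes $X$. By Lemma 2(c) the resulting graph is listed, and in it $X\not\Rightarrow Y$.

Suppose $X\Rightarrow Y$ in $\mathcal D$. Split a directed path from $X$ to $Y$ into links of $\mathbf L$ and maximal sections inside $\mathbf K$, ignoring sections with one node. A section that contains neither $X$ nor $Y$ lies between two links of $\mathbf L$, so its ends form a pair in $\Pi$. For each of the at most two other sections, add the demand that its first node leads to its last. A topological order of $\mathcal D$ meets all these demands, so line 4 succeeds. By Lemma 2(b) and (c), the resulting graph has $X\Rightarrow Y$ and is listed.

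There are $8^m$ cases and $O(n^4)$ sets of extra demands. Each model has $O(n^4)$ clauses, which are found by reachability tests, so line 4 takes polynomial time. Line 5 tests at most $2^m$ sets for each model separately, each in polynomial time. $\square$

### Theorem 3

By Corollary 1, an explanation together with its sets $\mathbf F_i$ can be verified in polynomial time. This gives membership in NP and coNP.

**Construction.** Let $\varphi$ be a formula in conjunctive normal form whose clauses are nonempty and contain no variable twice. Two distinct clauses *meet* if they share a variable. Take a node for each literal $v,\bar v$, and nodes $R_j,R_j',X_j,E_j,Y_j$ for each clause $j$. For an assignment $\alpha$, the DAG $\mathcal D_\alpha$ has the following links:

- $R_j\to X_j\leftarrow R'_j$ and $E_j\to Y_j$;
- $X_j\to v$ and $X_j\to\bar v$ for each variable $v$ of clause $j$;
- $\ell\to Y_j$ for each literal $\ell$ of clause $j$;
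- $X_l\to Y_j$ whenever clauses $l$ and $j$ meet;
- $\ell\to\bar\ell$ for each literal $\ell$ that is true under $\alpha$.

Form $\mathcal M_\alpha$ by adding $X_j\to Y_j$ for all $j$, and $Y_j\leftrightarrow Y_l$ whenever $j$ and $l$ meet. Its bidirected edges join childless nodes, so it is a MAG.

Let $\mathcal P_1$ and $\mathcal P_2$ be the CPAGs of $\mathcal D_\alpha$ and $\mathcal M_\alpha$. Apart from each other, $v$ and $\bar v$ have the same parents. Reversing such a link preserves the separations of a DAG [20]. This also applies to $\mathcal M_\alpha$, once its bidirected edges are written as hidden common causes. So the two CPAGs do not depend on $\alpha$. They can be computed from any one assignment in polynomial time [2, 21].

**If $\alpha$ satisfies $\varphi$, then $\mathcal D_\alpha$ is an explanation.** It realizes $\mathcal P_1$. For $\mathcal P_2$, choose a true literal $\ell_j$ in each clause. Add to $\mathcal D_\alpha$ the edges $\ell_j\leftrightarrow Y_j$ and the bidirected edges of $\mathcal M_\alpha$. The result $\mathcal G$ has the same relation $\Rightarrow$ as $\mathcal M_\alpha$.

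Consider an inducing path of $\mathcal G$ with more than one edge. No $Y_j$ is interior to it, and every bidirected edge touches some $Y_j$. So it has exactly one interior node. This node is a cause of one end, so its edge to that end is bidirected. The path therefore ends with $\ell_j\leftrightarrow Y_j$ for some $j$. Since $\ell_j$ is true, $\bar\ell_j$ is not a parent of $\ell_j$. So the other end is $X_j$, or is $X_l$ or $Y_l$ for a clause $l$ that meets $j$. All of these are adjacent to $Y_j$ in $\mathcal M_\alpha$. The paths $X_j\to\ell_j\leftrightarrow Y_j$ supply the adjacencies that $\mathcal G$ lacks. Hence the MAG of $\mathcal G$ is $\mathcal M_\alpha$.

**In any explanation, setting $v$ true iff $v\Rightarrow\bar v$ satisfies $\varphi$.** The unshielded colliders give $X_j\not\Rightarrow R_j$ and $Y_j\not\Rightarrow E_j$ for all $j$. Fix a clause $j$. The bridge $\langle R_j,X_j,Y_j\rangle$ of $\mathcal P_2$ gives $X_j\Rightarrow Y_j$, and by rule (1) for $\mathcal P_1$ this is not a link.

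Take $T$ from rule (3) for $\mathcal P_2$. It is adjacent to $Y_j$ in $\mathcal P_2$, and it is $X_j$ or adjacent to $X_j$ in $\mathcal P_1$. So $T$ is $X_j$, some $Y_l$ with $l\ne j$, or a literal of clause $j$. By rule (4), $T$ causes every node that is adjacent to $T$ but not to $Y_j$ in $\mathcal P_2$. The nodes $R_j$ and $E_l$ exclude the first two options. So $T$ is a literal $\ell$ of the clause, and $\ell\Rightarrow\bar\ell$. This literal is true.

Thus an explanation exists iff $\varphi$ is satisfiable.

**Bounded degree and entailment.** A 3-CNF formula with $q$ clauses can be turned into an equisatisfiable formula $\psi$ with $r=O(q)$ clauses of size at most three, in which each variable occurs at most three times [22]. Taking $\varphi=\psi$ proves that the existence problem is NP-hard.

For entailment, obtain $\varphi$ by adding a new variable $s_j$ to clause $j$ of $\psi$, and adding the clauses $\bar s_j\vee s_{j+1}$ for $j<r$. Setting every $s_j$ true satisfies $\varphi$, which supplies an explanation. A satisfying assignment with $s_r$ false exists iff $\psi$ is satisfiable. If $\psi$ is unsatisfiable, every explanation therefore has $s_r\Rightarrow\bar s_r$ and $\bar s_r\not\Rightarrow s_r$. If $\psi$ is satisfiable, some explanation $\mathcal D_\alpha$ has the link $\bar s_r\to s_r$, and neither relation is entailed.

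In both reductions the two models have the same $O(q)$ nodes and bounded degree, so $m=O(q)$. An algorithm with running time $2^{o(m)}\cdot\mathrm{poly}(n)$ would solve 3-SAT in time $2^{o(q)}$. $\square$
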